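# Sharp complexity of a multi-choice shrinking method for two families of monotone operators in a Hilbert space, and the cost of interlacing

Claude

*Autonomous unpublished manuscript*

## Abstract

The shrinking method of Wei, Chen, Zhang and Agarwal interlaces cuts from two families of maximal monotone operators and lets both iterates be chosen freely within a tolerance. We determine how much these choices can gain. The setting is an infinite-dimensional Hilbert space, with unit resolvent parameters, no errors and second relaxation parameter $\beta_n=0$. The first operator of the second family is $1/\kappa$-strongly monotone. For large $\kappa$ and tolerance $\delta\le c/\ln\kappa$, the best deterministic rule needs $\Theta(\min\{\kappa^2,\kappa/\delta\})$ steps in the worst case to reduce the distance to the solution from $1$ to $1/2$. The lower bound holds even when the first family consists of one operator with an arbitrarily small Lipschitz constant. The interlacing is responsible for the factor $1/\delta$: if all operators are placed in the second family, then $O(\kappa\delta^{-1/2}\ln^2(1/\delta))$ steps suffice for small $\delta$ and $\kappa\ge\delta^{-34}$.

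**Keywords:** Monotone operators; Shrinking projection method; Multi-choice iteration; Lower complexity bound; Variational inequalities

## 1 Introduction

Let $H$ be an infinite-dimensional real Hilbert space, and let $P_C$ be the metric projection onto a non-empty closed convex set $C$. An operator $M$ is $m$-strongly monotone if $\langle x-x',y-y'\rangle\ge m\|x-x'\|^2$ for $y\in Mx$ and $y'\in Mx'$. The resolvent of a maximal monotone operator $M$ is $J_M=(I+M)^{-1}$.

In 2008, Takahashi, Takeuchi and Kubota [1] introduced the shrinking projection method, which projects the initial point onto a decreasing sequence of sets. Kimura [2] allowed non-summable errors in the projection. Takeuchi [3] proposed allowable ranges for the iterates; see also Ibaraki [4]. In 2018, Wei and Agarwal [5] let the next iterate be any point that is almost nearest to the initial point.

In 2020, Wei, Chen, Zhang and Agarwal [6] treated two infinite families $\{A_i\}$ and $\{B_j\}$ of maximal monotone operators, with two interlaced sequences of sets and two choices per step. Given positive weights with $\sum_{i\ge0}a_i=\sum_{j\ge0}b_j=1$, put
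$$U=a_0I+\sum_{i\ge1}a_iJ_{A_i},\qquad W=b_0I+\sum_{j\ge1}b_jJ_{B_j}\cdots J_{B_1}.$$
In $H$, with unit resolvent parameters, zero errors, $\beta_n=0$ and both tolerances equal to $\delta$, their algorithm (3.1) reads
$$\begin{cases}
x_1=0,\qquad Q_1=H,\\
y_n=\alpha_nx_n+(1-\alpha_n)Ux_n,\\
C_{n+1}=\{v\in Q_n:\|v-y_n\|\le\|v-x_n\|\},\\
w_n\in C_{n+1},\qquad \|w_n\|^2\le\|P_{C_{n+1}}0\|^2+\delta,\\
Q_{n+1}=\{v\in C_{n+1}:\|v-Ww_n\|\le\|v-w_n\|\},\\
x_{n+1}\in Q_{n+1},\qquad\|x_{n+1}\|^2\le\|P_{Q_{n+1}}0\|^2+\delta.
\end{cases}\tag{1.1}$$
They prove strong convergence to the nearest common zero for all choices, provided that such a zero exists, the tolerances tend to zero and $\sup_n\alpha_n<1$. They do not estimate what a good choice can gain.

The closest quantitative work known to us is that of Pang [7]. It gives an $O(1/n)$ rate for the objective values of Haugazeau-type methods under a linear metric inequality, and lower bounds in a model with many constraints. It does not optimize over a set of permitted iterates.

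We study that optimization for (1.1). Let $\mathcal P_\kappa$, $\kappa\ge1$, be the class of problems in which $B_1$ is $1/\kappa$-strongly monotone and all the operators have a common zero $x^*$ with $\|x^*\|\le1$. A *rule* chooses $\alpha_n\in[0,1)$, $w_n$ and $x_{n+1}$ deterministically from $\kappa$, $\delta$, the weights and the resolvent values computed so far in (1.1). Its computing power is unlimited. Let $\mathcal N(\kappa,\delta)$ be the least $N$ for which some rule brings one of $x_1,w_1,\dots,x_N,w_N$ within $1/2$ of $x^*$ for every problem in $\mathcal P_\kappa$.

Our main result is that, for large $\kappa$ and $0\le\delta\le c/\ln\kappa$,
$$\mathcal N(\kappa,\delta)\asymp\frac{\kappa^2}{1+\kappa\delta},$$
with constants depending only on $b_0$. A run with variable tolerances at most $\delta$ is a run of (1.1), so the lower bound covers it too. For comparison, we show that merging the families allows $1/\delta$ to be replaced by $\delta^{-1/2}\ln^2(1/\delta)$ when $\kappa\ge\delta^{-34}$.

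The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin [8]. Its new ingredient is an almost zero operator whose cuts act as permanent walls. These walls keep the iterates in a region where the other operator can repeatedly delay them.

## 2 Preliminaries

Write $b=1-b_0$. We shall use the standard inequality
$$\|v-P_C0\|^2\le\|v\|^2-\|P_C0\|^2,\qquad v\in C.\tag{2.1}$$
Since $U$ and $W$ are non-expansive and fix $x^*$, this point belongs to every $C_n$ and $Q_n$.

**Lemma 2.1** (finite case of Debrunner–Flor [9]) *Let $\{(x_l,y_l)\}$ be a finite monotone subset of $H\times H$. For each $x\in H$ there is $y\in\operatorname{conv}\{y_l\}$ with $\langle y-y_l,x-x_l\rangle\ge0$ for all $l$.*

The next lemma is a known form of operator interpolation; compare [10].

**Lemma 2.2** *Let $0<L\le1/2$ and $0\le m\le L/4$. Suppose that finitely many pairs $(x_l,g_l)$ satisfy*
$$\langle g_k-g_l,x_k-x_l\rangle\ge L^{-1}\|g_k-g_l\|^2+m\|x_k-x_l\|^2.\tag{2.2}$$
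*Then there is an $m$-strongly monotone, $2L$-Lipschitz map $M:H\to H$ with $x_l-J_Mx_l=g_l$ for all $l$.*

*Proof* Inequality (2.2) says that $x_l\mapsto g_l-Lx_l/2$ is $(L^2/4-mL)^{1/2}$-Lipschitz. By Kirszbraun's theorem [11], the data extend to a map $g:H\to H$ satisfying (2.2). Then $g$ is $L$-Lipschitz, and $I-g$ is a non-expansive bijection. Take $M=g\circ(I-g)^{-1}$. □

The following lemma builds the walls.

**Lemma 2.3** *Fix a unit vector $x^*$, an integer $N\ge1$ and $0<\tau\le1/4$. Suppose that points $x_1,\dots,x_N$ of norm at most $1/2$ are presented one at a time, each with a finite set $F_n\subset H$. One can answer $x_n$ immediately with a vector $g^A_n\ne0$ and a unit vector $d_n$ so that the following hold.*

1. *Either $d_n$ equals an earlier $d_l$, or it is **new**, meaning orthogonal to $x^*$, $F_n$, $x_1,\dots,x_n$ and all earlier $d_l$. It is new whenever $\|x_n-x_l\|\ge\tau$ for all $1\le l<n$.*
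2. *$|\langle x_n,d_n\rangle|\le\tau$, $\|g_n^A\|\le\tau$ and $\bigl\|g_n^A/\|g_n^A\|-d_n\bigr\|\le\tau$.*
3. *The pairs $(x_n,g_n^A)$ and $(x^*,0)$ satisfy (2.2) with $L=\tau$ and $m=0$.*

*Proof* Put $S_0=s_0=1$, and define in advance
$$S_n=\frac{4(S_{n-1}+4)}{\tau},\qquad s_n=\min\Bigl\{\frac{s_{n-1}}2,\ \frac\tau N,\ \frac{s_{n-1}^2}{16N(S_{n-1}+1)}\Bigr\}.$$
Let $x_0=x^*$ and $\eta_0=0$. We construct vectors $\eta_n$ such that, for $0\le k,l\le n$,
$$\begin{gathered}
\|\eta_k\|\le S_n,\qquad \eta_k\ne\eta_l\ \Rightarrow\ \|x_k-x_l\|\ge s_n,\\
\langle\eta_k-\eta_l,x_k-x_l\rangle\ge-\frac n{2N}\|x_k-x_l\|^2.
\end{gathered}\tag{2.3}$$
Assume this for $n-1$, and put $\nu=(n-1)/(2N)$.

Suppose first that $\|x_n-x_k\|<s_n$ for some $k<n$. Then $k\ge1$, and we put $\eta_n=\eta_k$ and $d_n=d_k$. If $\eta_l\ne\eta_k$, then $\|x_n-x_l\|\ge s_{n-1}/2$. All distances between the points are at most $3/2$, so
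$$\langle\eta_n-\eta_l,x_n-x_l\rangle\ge-\nu\|x_n-x_l\|^2-2(S_{n-1}+1)s_n\ge-\frac n{2N}\|x_n-x_l\|^2.$$

Otherwise, apply Lemma 2.1 at $x_n$ to the monotone set $\{(x_l,\eta_l+\nu x_l)\}_{l<n}$. This gives $y$ with $\|y\|\le S_{n-1}+1$. Choose a new $d_n$ and put
$$\eta_n=y-\nu x_n+\tfrac12S_nd_n.$$
Since $d_n\perp x_n-x_l$ for all $l<n$, (2.3) holds again. Moreover, for any $\|x\|\le1/2$, the vector $\eta_n+x-x^*$ is within $S_{n-1}+4$ of $S_nd_n/2$. Its direction is therefore within $\tau$ of $d_n$.

Now put $\Lambda=1+2S_N/s_N$ and $\sigma=\tau/(2\Lambda^2)$, and answer
$$g_n^A=\sigma(\eta_n+x_n-x^*).$$
By (2.3), these data together with $(x^*,0)$ are $\sigma/2$-strongly monotone and $\sigma\Lambda$-Lipschitz. This gives (3) and $\|g_n^A\|\le\tau$. The direction estimate was proved above. Finally, $x_n$ is within $\sum_{k=1}^Ns_k\le\tau$ of the point at which $d_n$ was created, so $|\langle x_n,d_n\rangle|\le\tau$. □

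## 3 Lower bound and iterative algorithms

### 3.1 Lower bound

**Theorem 3.1** *There are $c,\kappa_0>0$, depending only on $b_0$, with the following property. Let $\kappa\ge\kappa_0$, $0\le\delta\le c/\ln\kappa$ and $\lambda>0$. For every rule there are a unit vector $x^*$ and maps $A,B:H\to H$ such that*

1. *$Ax^*=Bx^*=0$;*
2. *$A$ is monotone and $\lambda$-Lipschitz;*
3. *$B$ is $1/\kappa$-strongly monotone and $1$-Lipschitz;*
4. *for $A_i=A$ ($i\ge1$), $B_1=B$ and $B_j=0$ ($j\ge2$), the iterates of (1.1) satisfy*
$$\|x_n-x^*\|>\tfrac12\quad\text{and}\quad\|w_n-x^*\|>\tfrac12\qquad\text{for all }n\le\frac{c\kappa^2}{1+\kappa\delta}.$$

In the construction, $B$ pushes against the first wall, which gives every cut of $B$ an effective depth $D\gg\delta$. One slightly tilted cut then forces the iterates sideways by about $\sqrt D$. This displacement leaves enough slack in the monotonicity inequalities for about $\kappa$ answers that give no progress towards $x^*$. The other walls keep later iterates away from the points at which those answers would have to be repeated. The delay can therefore be imposed about $1/D$ times.

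*Proof* We answer the queries of the rule first and construct the operators afterwards. There are seven steps.

*Step 1. Parameters.*

All constants in $O(\cdot)$ are absolute. Let $\gamma>0$ be a sufficiently small absolute constant with $1/\gamma$ an integer. Put
$$\varepsilon=\frac4{\gamma^2\kappa},\qquad D=\gamma^{-12}(\delta+\varepsilon),\qquad\Phi=\Bigl(\frac{2D}{b\varepsilon}\Bigr)^{1/2}\ge\gamma^{-6}.$$
By the choice of $c$ and $\kappa_0$, we may assume that $\varepsilon$ and $D\ln(1/\varepsilon)$ are as small as needed in terms of $\gamma$ and $b$. Define
$$m_1=\gamma^{-16},\qquad K_i=\lfloor\gamma^4\min\{m_i,1/\varepsilon\}\rfloor,\qquad m_{i+1}=m_i+K_i,$$
$$i_*=\lfloor1/(100D)\rfloor,\qquad N=\sum_{i\le i_*}K_i.$$
The numbers $m_i$ grow by a factor of at least $1+\gamma^4/2$ until they reach $1/\varepsilon$. This takes $O(\gamma^{-4}\ln(1/\varepsilon))\le i_*/2$ indices. Afterwards they grow by at least $\gamma^4/(2\varepsilon)$ per index. Hence
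$$N\ge\frac{\gamma^4i_*}{4\varepsilon}\ge\frac{c\kappa^2}{1+\kappa\delta},$$
and
$$\sum_{i\le i_*}m_i^{-1/2}=O\bigl(\gamma^{-4}m_1^{-1/2}+\gamma^{-2}\sqrt{\varepsilon i_*}\bigr)=O(\gamma^4).\tag{3.1}$$
Fix a unit vector $x^*$ and $0<\tau\le\min\{\lambda/2,1/4\}$ with
$$8\Phi\tau\sqrt{N+m_1}\le\gamma^3D.\tag{3.2}$$
We run (1.1) for $N$ steps and call $x_n,w_n$ the *queries*. Steps 2–6 form one induction on $n$. It shows in particular that every query has norm less than $1/2$.

*Step 2. The answers.*

Declare $x_n-J_Ax_n=g_n^A$, using Lemma 2.3 with $F_n=\{w_1,\dots,w_{n-1}\}$. The distinct vectors $d_n$ are orthonormal, and we call them *wall directions*. The inequality defining $C_{n+1}$ is
$$\langle v-x_n,g_n^A\rangle\le-\tfrac12(1-\alpha_n)(1-a_0)\|g_n^A\|^2.$$
For $\|v\|\le1/2$, it holds if $\langle v,d_n\rangle\le-3\tau$, and it implies $\langle v,d_n\rangle\le2\tau$. Queries made before a direction is created are orthogonal to it. Thus
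$$\langle q,d\rangle\le2\tau\quad\text{for every query }q\text{ and every wall direction }d.\tag{3.3}$$

Write
$$t(v)=\langle v,x^*\rangle,\qquad u(v)=v-t(v)x^*,\qquad\phi(v)=\Phi\langle v,d_1\rangle.$$
Declare $w_n-J_Bw_n=g_n$, where
$$g_n=\varepsilon\bigl(-(1-\pi_n)x^*-\Phi d_1+\gamma^2w_n+\xi_n\bigr).\tag{3.4}$$
The number $\pi_n$ and the vector $\xi_n$ are specified below. They will satisfy
$$0\le\pi_n\le\gamma^2,\qquad\xi_n\perp x^*,d_1,\qquad\varepsilon\|\xi_n\|^2\le2\gamma^2D.\tag{3.5}$$
The inequality defining $Q_{n+1}$ is $L_n(v)\ge0$, where
$$\begin{aligned}
L_n(v)&=-\varepsilon^{-1}\bigl(\langle v-w_n,g_n\rangle+\tfrac b2\|g_n\|^2\bigr)\\
&=\rho_n\bigl(t(v)-\theta_n\bigr)+\phi(v)-\langle\xi_n+\gamma^2u(w_n),v\rangle.
\end{aligned}\tag{3.6}$$
Here $\rho_n=1-\pi_n-\gamma^2t(w_n)=1+O(\gamma^2)$, and the second line defines the *height* $\theta_n$ of the cut. By (3.5), $L_n$ is $2\Phi$-Lipschitz and
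$$L_n(w_n)=-D+O(\gamma^2D).\tag{3.7}$$
In particular, if $\|u(w_n)\|^2\le D$, then
$$\rho_n\bigl(\theta_n-t(w_n)\bigr)=D+\phi(w_n)-\langle\xi_n,w_n\rangle+O(\gamma^2D).\tag{3.8}$$

A step with $\xi_n=0$ is called *plain*. We follow this schedule until $N$ steps have been made.

- The *opening* consists of plain steps, up to and including the first cut of height at least $1/8$.
- Next come $m_1+1$ *short rounds*, each consisting of one plain step.
- Then come $i_*$ *long rounds*, each followed by one short round.

The $i$th long round consists of one *push step*, then $K_i$ *delay steps*, then one plain step. We set
$$\xi_n=\begin{cases}4\sqrt D\,f_i&\text{in the push step},\\ h_i\,d-4\sqrt D\,f_i&\text{in a delay step},\end{cases}\qquad h_i=\frac{\sqrt{K_iD}}\gamma.$$
The vector $f_i$ is selected at the push step, and a vector $d$ is selected at each delay step. These $K_i+1$ vectors are distinct wall directions, different from $d_1,f_1,\dots,f_{i-1}$. Step 6 shows that the direction $e$ selected at step $n$ can be taken to satisfy
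$$|\langle x_n,e\rangle|,\ |\langle w_n,e\rangle|\le2\sqrt{D/m_i}.\tag{3.9}$$
Note that $2h_i\sqrt{D/m_i}\le2\gamma D$ and $h_i\le\Phi$.

The number $\pi_n$ starts at $0$. It is increased by $1/(\gamma\sqrt{m_i})$ just before the $i$th long round and again just after it. Now (3.5) follows from (3.1) and $K_i\le\gamma^4/\varepsilon$.

*Step 3. A feasible point of small norm confines the queries.*

Call $v$ a *witness* for step $n$ if

- $\|v\|\le1/4$;
- $v$ is a multiple of $x^*$ plus a non-positive combination of existing wall directions;
- $L_l(v)\ge\gamma^3D$ for all $l<n$.

Subtract from $v$ the sum of the existing wall directions multiplied by $3\tau$. By (3.2), the resulting point lies in $Q_n$. After $x_n$ has been answered, the same construction gives a point of $C_{n+1}$. Since $\delta\le\gamma^{12}D$, we obtain, first for $q=x_n$ and then for $q=w_n$,
$$\|q\|^2\le\|v\|^2+\gamma^2D<\tfrac14.\tag{3.10}$$

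Let $T\in[0,1/5]$ be the height of an earlier plain cut $l$ with $\|u(w_l)\|^2\le D$. By (3.3) and (3.6),
$$\rho_l(t(q)-T)+\phi(q)\ge-\gamma^2\sqrt D\,\|u(q)\|,\qquad\phi(q)\le\gamma^3D.\tag{3.11}$$
It follows that
$$\|q\|^2\ge T^2+2T(t(q)-T)+\|u(q)\|^2\ge T^2+\tfrac12\|u(q)\|^2-\gamma^2D.$$
This last estimate also holds for $T=0$ without any cut.

Suppose that $\|v\|^2\le T^2+\omega D$, where $\gamma^2\le\omega\le1/8$. Then
$$\|u(q)\|^2\le6\omega D\le D.\tag{3.12}$$
If also $T\ge1/8$, then (3.10) and (3.11) give
$$-O(\gamma^2D)\le t(q)-T\le8\omega D,\qquad|\phi(q)|\le2|t(q)-T|+\gamma^2D.\tag{3.13}$$

*Step 4. The opening and the short rounds.*

During the opening, let $T<1/8$ be the maximum of $0$ and all previous heights. Then $(T+\gamma^2D)x^*$ is a witness with $\omega=\gamma^2$. Hence
$$\|u(q)\|^2\le6\gamma^2D,\qquad t(q)\le\tfrac18+8\gamma^2D.\tag{3.14}$$
By (3.8), the cut that ends the opening has height in $[1/8,1/8+3D]$.

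The *level* $T$ of a round is the height of the plain cut immediately preceding it. We maintain three assertions.

- At the start of any round, all previous heights are at most $T+\gamma D/2$.
- At the start of a long round, all previous heights are at most $T$.
- The next level is $T+D+O(\gamma D)$.

There are at most $m_1+1+2i_*\le1/(40D)$ rounds, so all levels lie in $[1/8,1/5]$.

In a short round, $(T+\gamma D)x^*$ is a witness with $\omega=\gamma$. Therefore
$$t(q)-T=O(\gamma D),\qquad\phi(q)=O(\gamma D),\qquad\|u(q)\|^2\le6\gamma D.\tag{3.15}$$
By (3.8), the new height is $T+D+O(\gamma D)$, which exceeds all previous heights. The three assertions are preserved.

*Step 5. The long rounds.*

Consider the $i$th long round, at level $T$. For its push step, $(T+\gamma^2D)x^*$ is a witness. Thus $t(q)-T$, $\phi(q)$ and $\|u(q)\|^2$ are all $O(\gamma^2D)$ at this step. By (3.8) and (3.9), the push cut has height $T+D+O(\gamma^2D)$.

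For each later step of the round, consider
$$v=(T+C_1\gamma^2D)x^*-\tfrac14\sqrt D\,f_i-\frac{2D}{h_i}\sum d.$$
The sum runs over the directions selected in the preceding delay steps of this round, and $C_1$ is a large absolute constant. The last term has squared norm at most $4\gamma^2D$, so
$$\|v\|^2=T^2+D/16+O(\gamma^2D).\tag{3.16}$$
We prove by induction that $v$ is a witness and that the queries of the step satisfy
$$\begin{gathered}
t(q)-T=O(\gamma^2D),\qquad\phi(q)=O(\gamma^2D),\\
\bigl\|u(q)+\tfrac14\sqrt D\,f_i\bigr\|=O(\gamma\sqrt D).
\end{gathered}\tag{3.17}$$

If step $l$ precedes the round, then $\langle\xi_l,v\rangle\le0$. Indeed, $\xi_l$ can have a negative coordinate only along an earlier $f_{i'}$, where $v$ vanishes. Hence $L_l(v)\ge(C_1/2-1)\gamma^2D$. For the push cut, (3.6) gives
$$L_l(v)=\rho_l(C_1\gamma^2D-D)+D+O(\gamma^2D),$$
where the implied constant does not depend on $C_1$. Fix $C_1$ so that $L_l(v)\ge\gamma^3D$ in both cases.

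Let $l$ be a preceding delay step of this round. By (3.9) and (3.17), $\langle\xi_l,w_l\rangle=D+O(\gamma D)$, so $\theta_l=T+O(\gamma D)$. Since $\langle\xi_l,v\rangle=-D$, we get $L_l(v)=D+O(\gamma D)$. Thus $v$ is a witness.

Put $s=t(q)-T$ and $y=u(q)+\sqrt Df_i/4$. Step 3 with $\omega=1/8$ gives $\|u(q)\|^2\le D$ and $-O(\gamma^2D)\le s\le D$. Because $q$ satisfies the push cut,
$$4\sqrt D\,\langle y,f_i\rangle\le s+O(\gamma^2D).$$
Consequently,
$$\begin{aligned}
\|q\|^2&=(T+s)^2+\frac D{16}-\frac{\sqrt D}2\langle y,f_i\rangle+\|y\|^2\\
&\ge T^2+\frac D{16}+\Bigl(2T-\frac18\Bigr)s+\|y\|^2-O(\gamma^2D).
\end{aligned}$$
Compare this with (3.10) and (3.16). Since $2T-1/8\ge1/8$, both $s$ and $\|y\|^2$ are $O(\gamma^2D)$. Together with (3.13), this proves (3.17). The constants come only from Step 3, the push cut and (3.16), so they do not grow during the induction.

The final plain cut has height $T'=T+D+O(\gamma^2D)$. All heights so far are at most $T'+O(\gamma^2D)\le T'+\gamma D/2$. The next round is short, so the assertions of Step 4 are preserved.

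*Step 6. There are enough wall directions.*

Let step $n$ belong to a round. The estimates above give $\langle\xi_n,x_n-w_n\rangle=O(\gamma D)$, and therefore
$$L_n(x_n)=L_n(w_n)+O(\gamma D)\le-D/2.$$
All later queries satisfy $L_n\ge0$, so their distance from $x_n$ is at least $D/(4\Phi)\ge\tau$. From the second round on, the $t$-coordinate of each query also exceeds those in the opening by at least $D/2$. By Lemma 2.3, every step from the second round on creates a new wall direction.

It follows that the $i$th long round starts with at least $m_i$ wall directions other than $d_1,f_1,\dots,f_{i-1}$. At each selection, at least $m_i/2$ of them have not yet been selected in that round. Since $\|u(x_n)\|^2+\|u(w_n)\|^2\le2D$, Bessel's inequality provides one that satisfies (3.9). The induction is complete.

*Step 7. The answers come from operators with the stated properties.*

Lemmas 2.3 and 2.2 provide $A$. To obtain $B$, we verify (2.2), with $L=1/2$ and $m=1/\kappa=\varepsilon\gamma^2/4$, for the pairs $(w_n,g_n)$ and $(x^*,0)$.

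For pairs involving $x^*$, we have
$$\varepsilon^{-1}\langle g_n,w_n-x^*\rangle=\rho_n(1-t(w_n))-\phi(w_n)+\langle\xi_n,w_n\rangle+\gamma^2\|u(w_n)\|^2\ge\tfrac13.$$
The right-hand side of (2.2), divided by $\varepsilon$, is only $O(D/b+\gamma^2)$.

For $l<n$, put $\Delta\pi=\pi_n-\pi_l\ge0$ and $\Delta t=t(w_n)-t(w_l)$. For any two steps $k,k'$, put
$$R(k,k')=\langle\xi_k,w_k-w_{k'}\rangle-12\varepsilon\|\xi_k\|^2.$$
By (3.4),
$$\|g_n-g_l\|^2\le3\varepsilon^2\bigl(\gamma^4\|w_n-w_l\|^2+(\Delta\pi)^2+\|\xi_n-\xi_l\|^2\bigr).$$
It therefore suffices to show that
$$\tfrac12\gamma^2\|w_n-w_l\|^2+\Delta\pi(\Delta t-6\varepsilon\Delta\pi)+R(n,l)+R(l,n)\ge0.\tag{3.18}$$
This is immediate if both steps precede the second round. Two cases remain.

*Case 1: both steps lie in the same long round.* Here $\Delta\pi=0$. From $L_l(w_n)\ge0$, (3.7) and Step 5, we get $R(l,n)\ge D-O(\gamma D)$. Step $n$ is a plain or delay step, so (3.3), (3.9) and Step 5 give $R(n,l)\ge-O(\gamma D)$. Hence (3.18) holds.

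*Case 2: step $n$ lies in the second or a later round, and step $l$ precedes that round.* Here $\Delta t\ge D/2$, so the first two terms of (3.18) have sum at least
$$\gamma^2D^2/8+D\,\Delta\pi/4.\tag{3.19}$$
Let $(k,k')$ be either ordering of the two steps.

If step $k$ is plain, then $R(k,k')=0$.

Suppose that step $k$ is a delay step of the $i$th long round. The vectors $f_1,f_2,\dots$ are orthogonal, so Steps 4 and 5 give $\langle w_{k'},f_i\rangle=O(\sqrt{\gamma D})$. By (3.3), (3.9) and (3.17),
$$R(k,k')\ge4\sqrt D\,\langle w_{k'}-w_k,f_i\rangle-O(\gamma D)\ge D-O(\sqrt\gamma\,D)>0.$$

Suppose that step $k$ is the push step of the $i$th long round. Then (3.2), (3.3) and (3.9) give
$$R(k,k')\ge-9D/\sqrt{m_i}-192\varepsilon D.$$
Since $\Delta\pi\ge1/(\gamma\sqrt{m_i})$ and $\varepsilon\le\gamma^{12}D$, half of (3.19) covers this loss.

Thus (3.18) holds in all cases, and Lemma 2.2 provides $B$. The rule is deterministic, so its run on $A$ and $B$ reproduces our queries. By (3.10) they have norm less than $1/2$, whereas $\|x^*\|=1$. □

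### 3.2 Iterative algorithms

The matching upper bound adapts the level method of Lemaréchal, Nemirovskii and Nesterov [12].

**Theorem 3.2** *For $\kappa\ge1$ and $0\le\delta\le1$, one has $\mathcal N(\kappa,\delta)\le C\kappa^2/(1+\kappa\delta)$, where $C$ depends only on $b_0$.*

*Proof* The map $W$ is $q$-Lipschitz with $q=1-b/(\kappa+1)$. Take $\alpha_n=0$ and $x_{n+1}=P_{Q_{n+1}}0$. We give two rules for $w_n$ and bound the time during which $\|w_n-x^*\|>1/2$.

First take $w_n=P_{C_{n+1}}0$. Since $w_{n+1}\in Q_{n+1}$,
$$\|w_{n+1}-w_n\|\ge\tfrac12\|w_n-Ww_n\|\ge(1-q)/4.$$
By (2.1) and $\|w_n\|\le1$, this can happen at most $16/(1-q)^2$ times.

For the second rule, let $\delta>0$ and divide the run into stages. A stage beginning at step $n_0$ fixes $R^2=\|P_{C_{n_0+1}}0\|^2+\delta$. It lasts while $\|P_{C_{n+1}}0\|^2\le R^2-\delta/2$. There are at most $1+2/\delta$ stages. Choose $w_{n_0}=P_{C_{n_0+1}}0$. At later steps of the stage, let $w_n$ be the projection of $Ww_{n-1}$ onto $C_{n+1}\cap\{v:\|v\|\le R\}$. These choices are permitted by (1.1).

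Let $n_1$ belong to the stage, and put
$$p=P_{C_{n_1+1}}0,\qquad v=(1-\delta/2)p+(\delta/2)x^*.$$
Then $v\in C_{n_1+1}$ and $\|v\|\le R$. For $n_0\le n<n_1$, the affine function $x\mapsto\|x-w_n\|^2-\|x-Ww_n\|^2$ is non-negative at $p$ and at least $(1-q^2)/4$ at $x^*$. Therefore
$$\|w_{n+1}-v\|^2\le\|Ww_n-v\|^2\le\|w_n-v\|^2-\delta(1-q^2)/8.$$
By (2.1), $\|w_{n_0}-v\|^2\le4\delta$. Hence $n_1-n_0\le32/(1-q^2)$.

The two rules give $O(\kappa^2)$ and $O(\kappa/\delta)$ steps, respectively. Take the better one. □

Any problem in $\mathcal P_\kappa$ can be *merged*: replace the second family by $B_1,A_1,B_2,A_2,\dots$ and the first family by zero operators. The new problem is in $\mathcal P_\kappa$ and has the same solution. Its sets satisfy $C_{n+1}=Q_n$, so there is no interlacing.

The next theorem serves as a comparison with Theorem 3.1. Its rule follows a regularization path of Browder's type [13]. It uses a penalty resembling dry friction, a device familiar from [14].

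**Theorem 3.3** *There are $C,\delta_0>0$, depending only on $b_0$, with the following property. For $\kappa\ge1$ and $0<\delta\le\delta_0$, some rule brings an iterate within $1/2$ of $x^*$ in at most*
$$C\bigl(\kappa\delta^{-1/2}\ln^2(1/\delta)+\delta^{-34}\bigr)$$
*steps, for every problem in $\mathcal P_\kappa$ with all $A_i=0$.*

*Proof* Take $x_n=P_{Q_n}0$, and write $Q$ for the current set. We count steps while $\|x_n-x^*\|>1/2$. The argument has three steps.

*Step 1. The rule.*

Put $G=(I-W)/(2b)$. Then $I-2G$ is $\kappa/(\kappa+1)$-Lipschitz, so
$$\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2,\qquad\|Gx\|\ge\|x-x^*\|/(4\kappa).$$
The cut at $w$ is $\langle v-w,Gw\rangle+b\|Gw\|^2\le0$. Since $b\|Gw\|^2\le\|Gw-Gy\|^2+\|Gy\|^2/b_0$, we have
$$\langle y-w,Gw\rangle+b\|Gw\|^2\le\langle y-w,Gy\rangle+\|Gy\|^2/b_0.\tag{3.20}$$
If $\|y\|^2\le\|P_Q0\|^2+\delta$, then (2.1) gives $\|y\|^2\le\|x^*\|^2-1/8$. Hence $\|Gy\|\ge1/(64\kappa)$.

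Set
$$h=\delta/3,\qquad\theta=\frac{\sqrt h}{20\ln(1+2/h)},\qquad\psi(v)=\theta\int_0^{\|v\|}\ln(1+t/h)\,dt.$$
The function $\psi$ is convex and differentiable, with $\|\nabla\psi(v)\|\le\sqrt h/20$ for $\|v\|\le2$. On the ball $\|v\|\le r$ it is $\theta/(h+r)$-strongly convex.

Begin by choosing $w_n=P_Q0$ until $\|Gw_n\|\le h^{17}$, and call the last point $c_1$. By (2.1), this takes at most $1+b^{-2}h^{-34}$ steps.

For stage $j\ge1$, put
$$\Psi_j(x)=\tfrac12(\|x\|^2-\|c_j\|^2)+\psi_j(x-c_j),\qquad S_j=\{\Psi_j\le h-h^{15}\},$$
where $\psi_1=0$ and $\psi_j=\psi$ for $j\ge2$. The stage lasts while $\min_Q\Psi_j\le h-h^5$. Its first query is $P_{Q\cap S_j}c_j$, and the query after $w$ is $P_{Q\cap S_j}(w-Gw)$. When the stage ends, let $c_{j+1}$ minimize $\Psi_j$ on $Q$.

If a prescribed point is undefined or not permitted, the rule switches to exact projections. Step 2 shows that this does not occur during the period being counted.

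*Step 2. Properties of the stages.*

We prove inductively that, at the start of stage $j$,
$$\|P_Q0\|^2\ge\|c_j\|^2-h,\qquad\|w_l\|^2\le\|c_j\|^2+h/2\quad\text{for all earlier }l.\tag{3.21}$$
Both statements hold for $j=1$. The first implies $\|x\|^2\le\|P_Q0\|^2+\delta$ on $\{\Psi_j\le h\}$, so the queries of the stage are permitted.

Let $z_j$ solve the variational inequality for $G$ on the bounded closed convex set $\{\Psi_j\le h\}$. Since $Gz_j\ne0$ and $\Psi_j(c_j)<h$,
$$\Psi_j(z_j)=h,\qquad Gz_j=-\mu_j\nabla\Psi_j(z_j),\qquad\mu_j\ge1/(128\kappa).$$
Put $v_j=z_j-c_j$, $p_j=\nabla\psi_j(v_j)$ and $r_j=\langle p_j,v_j\rangle-\psi_j(v_j)\ge0$. We include in the induction the following assertions for completed stages:
$$r_j\le h/8,\qquad\|c_{j+1}-z_j\|^2\le2h^5,\qquad\|c_{j+1}\|^2\ge\|c_j\|^2+3h/2.\tag{3.22}$$
In particular, there are at most $1/h$ stages.

For $j\ge2$, monotonicity gives
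$$\mu_j\langle z_j+p_j,z_j-z_{j-1}\rangle\le\mu_{j-1}\langle z_{j-1}+p_{j-1},z_j-z_{j-1}\rangle.$$
Replacing $z_{j-1}$ by $c_j$ changes each inner product by at most $h^2$. Using $\Psi_j(z_j)=h$ and $\langle p_{j-1},v_j\rangle\le\psi(v_j)+r_{j-1}$, we obtain
$$\mu_j(h+r_j-h^2)\le\mu_{j-1}\bigl(h+r_{j-1}+h^2-\tfrac12\|v_j\|^2\bigr).$$
Thus $\|v_j\|^2\le3h$, and so $r_j,\psi_j(v_j)\le h/8$. The last two bounds are trivial for $j=1$. With $E_j=\mu_j(1+r_j/h)$, we also get
$$(1-h)E_j\le E_{j-1}\Bigl(1+h-\frac{\|v_j\|^2}{3h}\Bigr),\qquad j\ge2.\tag{3.23}$$

By convexity and monotonicity, $\mu_1h\le\langle Gc_1,c_1-z_1\rangle\le2h^{17}$. Hence (3.23) gives $\mu_j\le2e^3h^{16}$. For small $\delta_0$, it follows that $\|Gz_j\|^2/b_0\le\mu_jh^{15}$.

We claim that every query $w=w_l$ made up to the end of stage $j$ satisfies
$$\langle\nabla\Psi_j(z_j),z_j-w\rangle\ge h^{15}.$$
For $w\in S_j$, this follows from convexity. For an earlier query, the left side is at least $(\|z_j\|^2-\|w\|^2-\|p_j\|^2)/2$. This is at least $h/2$, by (3.21) and $\|z_j\|^2\ge\|c_j\|^2+7h/4$. By (3.20), the claim implies that $z_j\in Q$ throughout the stage.

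At the end of the stage, $\Psi_j(c_{j+1})>h-h^5$. Since $\Psi_j$ is $1$-strongly convex and $z_j\in Q$, the remaining assertions of (3.22) follow. They give the second part of (3.21) for $j+1$. Finally, optimality of $c_{j+1}$ gives $\langle c_{j+1}+p,x-c_{j+1}\rangle\ge0$ on $Q$, for some $p$ with $\|p\|\le\sqrt h/20$. Thus $\|x\|^2\ge\|c_{j+1}\|^2-\|p\|^2$ on $Q$, which gives the first part.

*Step 3. The number of queries.*

Fix a query of stage $j$. When it is chosen, there is $x\in Q$ with $\Psi_j(x)\le h-h^5$. The point $z'=(1-h^{10})z_j+h^{10}x$ lies in $Q\cap S_j$ up to that time.

For consecutive queries $w,w'$ of the stage up to that time, the projection inequality gives
$$\|w'-z'\|^2\le\|w-z'\|^2-\|w'-w\|^2-2\langle Gw,w'-z'\rangle.$$
The cut at $w$ and the firm non-expansiveness of $G$ give, respectively,
$$\begin{aligned}
\langle Gw,w'-x\rangle&\ge-\|w'-w\|^2/(4b),\\
\langle Gw,w'-z_j\rangle&\ge\langle Gz_j,w'-z_j\rangle-\|w'-w\|^2/4.
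\end{aligned}$$
Since $h^{10}\le\min\{b,1/2\}$ and $\langle Gz_j,w'-z_j\rangle\ge0$, we conclude that
$$\|w'-z'\|^2\le\|w-z'\|^2-\langle Gz_j,w'-z_j\rangle.$$

In particular, these queries lie within $2\|v_j\|+h$ of $c_j$. On that ball, $\Psi_j$ is $\sigma_j$-strongly convex, where $\sigma_1=1$ and $\sigma_j=\theta/(2h+2\|v_j\|)$ for $j\ge2$. We have $h\le\sigma_j\le1/h$ and $\|z'-z_j\|\le2h^{10}$. Therefore
$$\begin{aligned}
\langle Gz_j,w'-z_j\rangle&\ge\mu_j\bigl(h^{15}+\tfrac12\sigma_j\|w'-z_j\|^2\bigr)\\
&\ge\mu_j\bigl(\tfrac12h^{15}+\tfrac14\sigma_j\|w'-z'\|^2\bigr).
\end{aligned}$$
So each query divides $\|w-z'\|^2+2h^{15}/\sigma_j$ by at least $1+\mu_j\sigma_j/4$. This quantity lies in $[2h^{16},5]$, and $\mu_j\sigma_j\le1$. Hence the stage has $O(\ln(1/h)/(\mu_j\sigma_j))$ queries.

We know that $\sum_j1/\mu_j\le128\kappa/h$. Dividing (3.23) by $E_jE_{j-1}$ and summing gives $\sum_{j\ge2}\|v_j\|^2/\mu_j=O(h\kappa)$. By the Cauchy–Schwarz inequality,
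$$\sum_{j\ge2}\frac{h+\|v_j\|}{\mu_j}=O(\kappa).$$
All stages together therefore take $O(\kappa\ln(1/h)/\theta)$ steps. Adding the initial exact steps proves the bound. □

**Corollary 3.4** *For $\kappa\ge\kappa_0$ and $0\le\delta\le c/\ln\kappa$,*
$$\mathcal N(\kappa,\delta)\asymp\frac{\kappa^2}{1+\kappa\delta}.$$
*If also $\delta\ge\kappa^{-1/34}$, merging the families reduces the optimal worst-case number of steps by a factor of at least $c\delta^{-1/2}/\ln^2(1/\delta)$. The constants depend only on $b_0$.*

*Proof* Combine Theorems 3.1–3.3, adjusting $c$ and $\kappa_0$ if necessary. □

**Remark 3.5** In the setting (1.1), the results add the following to [6].

1. Tolerances of size $O(1/\kappa)$ give no worst-case gain in order over the exact projections of [6, Corollary 3.4].
2. One of the two choices suffices for the optimal order, since Theorem 3.2 always takes $x_{n+1}$ to be the exact projection.
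3. In the range of the second assertion of Corollary 3.4, an arbitrarily small first family causes the whole slowdown, although it does not change the solution.

**Remark 3.6** The lower bound uses $\beta_n=0$. With $\beta_n>0$ in [6, (3.1)], a rule can weaken the second cut by separating $x_n$ from $w_n$, and our proof does not cover this. Nor does it cover non-zero errors, varying resolvent parameters or randomized rules. The exponent $34$ has not been optimized.

## 4 Application to variational inequalities

Algorithm (4.3) of [6] seeks a common solution of two variational inequalities on a non-empty closed convex set $C$, with monotone hemi-continuous maps $T_1,T_2:C\to H$. Take unit resolvent parameters, zero errors, $\beta_n=0$ and tolerance $\delta$. After translating $x_1$ to the origin, it becomes (1.1) with
$$A_i=T_1+N_C,\qquad B_1=T_2+N_C,\qquad B_j=0\quad(j\ge2),$$
where $N_C$ is the normal cone operator.

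**The
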